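# A Direct Convergence Analysis of Logic Sampling

Claude

*Autonomous unpublished manuscript*

Logic sampling estimates a posterior probability in a belief network by simulating the network and discarding the trials that contradict the evidence. Chavez and Cooper [4] showed how to fix, before simulation, a number of trials that meets a given error tolerance with a given confidence. Their analysis uses a lemma on nested probabilities, two numerical approximations, and a restriction on the confidence level. We prove their guarantee from Chebyshev's inequality and one observation about the sampler's random numbers. Our number of trials never exceeds theirs, and the restriction disappears. We also give a closed-form number of trials that requires no tail probability at all.

## 1.0 Introduction

Exact inference in belief networks is NP-hard [5], so simulation methods such as Henrion's logic sampling [7] are widely used. Their users need to know how long to simulate. For logic sampling, the question is complicated by the fact that the number of usable trials is random, and the probability that a trial is usable is unknown.

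Chavez and Cooper [4] answered the question with an a priori bound, starting from the Chebyshev estimate of Karp and Luby [8]. Dagum and Horvitz [6] later gave a Bayesian analysis of simulation in belief networks. Agapiou and colleagues [2] bounded the mean squared error of self-normalized importance sampling, which includes logic sampling as a special case.

We give a short proof of Theorem 1 of [4] for the same algorithm and the same estimator. The proof consists of Lemma 1 and relations (4) and (5) below. The material that follows the theorem concerns ways to compute the number of trials.

## 2.0 Methods and Procedures

Consider a finite belief network with a set of findings $F$, in which each node $X\in F$ has an observed value $x$. A *trial* draws a value for every node, parents first, from that node's conditional distribution. The trial is *successful* if it agrees with all the findings, which happens with probability $p=P(F)$.

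Let $\mu=P(A\mid F)$ be the posterior probability of an event $A$. We perform $n$ independent trials, of which $K$ are successful, and we report the fraction $\hat Y$ of successful trials in which $A$ occurs. Given $\alpha>0$, let

$$G=\{K\ge 1 \text{ and } |\hat Y-\mu|\le\alpha\}$$

be the event that the run yields an accurate estimate.

We adopt the parameters of [4]. Fix $\delta,\sigma\in(0,1)$, and put

$$a=\frac1{4\alpha^2},\qquad N=\frac{a}{1-\delta},\qquad m_X=\min_{\pi_X}P(X=x\mid\pi_X),\qquad p'=\prod_{X\in F}m_X, \tag{1}$$

where $\pi_X$ ranges over the assignments to the parents of $X$. The number $N$ need not be an integer. Define

$$f(n,p',N)=\sum_{0\le i\le \min(N,n)}\binom ni (p')^i(1-p')^{n-i},\qquad g=\min\{n:\ 1-f(n,p',N)\ge\sigma\}. \tag{2}$$

As in [4], we need $p'>0$ for $g$ to exist. The theorem of Chavez and Cooper asserts that $g_u$ trials give confidence $\delta\sigma$, where $g_u$ is a numerically computed upper bound on $g$.

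We begin with the accuracy of a run whose number of successes is known.

**LEMMA 1.**

If $k\ge1$ and $P(K=k)>0$, then

$$P(G\mid K=k)\ge 1-\frac ak. \tag{3}$$

**Proof.** Condition on which $k$ trials are successful. This places a separate condition on each trial, so the trials remain independent, and each successful trial has distribution $P(\cdot\mid F)$. Thus $\hat Y$ has mean $\mu$ and variance $\mu(1-\mu)/k\le 1/(4k)$. By Chebyshev's inequality, its error exceeds $\alpha$ with probability at most $1/(4k\alpha^2)=a/k$. Averaging over the possible sets of $k$ trials gives (3). Q.E.D.

Next we count the successes. We may suppose that each node, in each trial, is drawn by means of its own independent uniform number $U_X\in[0,1)$. A node $X\in F$ receives its observed value when $U_X<P(X=x\mid\pi_X)$, and its other values share the rest of the interval. This convention leaves the distribution of the trials unchanged.

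Call a trial *forced* if $U_X<m_X$ for every $X\in F$. A forced trial is successful whatever values the other nodes receive. Trials are forced independently, each with probability exactly $p'$. By (2), with probability at least $\sigma$, more than $N$ of the first $g$ trials are forced. Hence, for every $n\ge g$,

$$P(K>N)\ge\sigma. \tag{4}$$

For $k>N$, the right side of (3) exceeds $1-a/N=\delta$. Therefore

$$P(G)\ \ge\ \sum_{k>N}P(G \text{ and } K=k)\ \ge\ \delta\,P(K>N)\ \ge\ \delta\sigma. \tag{5}$$

This completes the proof of the main result.

**THEOREM 1.**

Let $\alpha>0$ and $\delta,\sigma\in(0,1)$ be arbitrary. Logic sampling with any number $n\ge g$ of trials satisfies

$$P(|\hat Y-\mu|\le\alpha)\ge\delta\sigma,$$

even if a run with no successful trial is counted as inaccurate. In particular, the conclusion holds for $n=g$, and for every upper bound $g_u$ on $g$.

No normal approximation is needed to apply the theorem. The sum $f(n,p',N)$ has at most $\lfloor N\rfloor+1$ terms. It is nonincreasing in $n$, because an extra trial cannot reduce the number of forced trials. Doubling followed by bisection therefore finds $g$ itself with $O(1+\log g)$ evaluations of the sum.

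For completeness, we recall why the particular number computed in [4] is at least $g$. For $p'<1$, write $\lambda=np'$ and $s=\sqrt{\lambda(1-p')}$. The search in [4] returns an integer $n\ge N$ that passes the test

$$\Psi\!\left(\frac{N+\frac12-\lambda}{s}\right)-\Psi\!\left(-\frac{\lambda+\frac12}{s}\right)+\frac{0.14}{s}+0.0005\ \le\ 1-\sigma. \tag{6}$$

The restriction on $\sigma$, numbered (14) there, serves only to ensure that the search finds such an integer. The function $\Psi$ is Hastings's approximation to the standard normal distribution function $\Phi$. For $t\ge0$, it is given by

$$\Psi(-t)=1-\Psi(t)=\frac1{2Q(t)^4},$$

$$Q(t)=1+0.196854\,t+0.115194\,t^2+0.000344\,t^3+0.019527\,t^4 .$$

(Formula (11) of [4] omits the linear term and reverses the last sign. We use the standard form.)

Chavez and Cooper rely on two handbook statements. First, $|\Psi-\Phi|\le0.00025$ [1, formula 26.2.18]. Second, for integers $0\le j\le n$, the sum $f(n,p',j)$ differs by at most $0.14/s$ from $\Phi((j+\frac12-\lambda)/s)-\Phi(-(\lambda+\frac12)/s)$ [11, page 170, as quoted in 4]. Take $j=\lfloor N\rfloor$. Since $\Phi$ is increasing, $f(n,p',N)$ is at most the left side of (6). Thus $n\ge g$, and Theorem 1 contains their theorem.

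We can also avoid the search altogether. Put $e(0)=1$ and $e(k)=\min(1,a/k)$ for $k\ge1$, so that $1-P(G)\le E[e(K)]$ by Lemma 1. The count $K$ has mean $M=np$ and variance $M(1-p)$. Suppose that $M\ge a$. Then, for every $k\ge0$,

$$M^2e(k)=e(k)(k-M)^2+k\,e(k)(2M-k)\ \le\ (k-M)^2+a(2M-k).$$

Indeed, $e(k)\le1$, and $k\,e(k)=\min(k,a)$ equals $a$ unless $k<a$, in which case $2M-k>0$. Taking expectations and dividing by $M^2$, we obtain

$$1-P(G)\ \le\ \frac{a+1-p}{np}. \tag{7}$$

If $M<a$, then (7) is trivial. The right side decreases in $p$, and $p\ge p'$ because forced trials are successful. We thus have a second result.

**THEOREM 2.**

Let $\omega\in(0,1)$. Logic sampling satisfies $P(|\hat Y-\mu|\le\alpha)\ge\omega$ whenever

$$n\ \ge\ \frac{1/(4\alpha^2)+1-p'}{(1-\omega)\,p'}. \tag{8}$$

For typical parameters, Theorem 2 certifies the output of the search in [4] without either handbook statement.

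**LEMMA 2.**

If $\delta,\sigma\ge\frac12$ and $N\ge115$, then every $n$ that passes (6) satisfies (8) with $\omega=\delta\sigma$.

**Proof.** By its definition, $\Psi$ is increasing and $\Psi(0)=\frac12$. Put $y=(\lambda+\frac12)/s$. Since $\lambda\ge s^2$, we have $y\ge s+1/(2s)$, so $y\ge\sqrt2$ and $y^2\ge s^2+1$. Hence

$$Q(y)\ge1.39+0.115s^2,\qquad Q(y)^4\ge3.7+1.2s^2\ge4s,$$

and $\Psi(-y)\le1/(8s)<0.14/s$. The first term of (6) is therefore less than $1-\sigma\le\frac12$, so $\lambda>N+\frac12$.

The difference of the two values of $\Psi$ in (6) is nonnegative, so we also have $1-\sigma\ge0.14/s$. Thus $(1-\sigma)\lambda\ge0.14\sqrt\lambda>0.14\sqrt{115}>\frac32$. Consequently,

$$(1-\delta\sigma)\lambda=(1-\delta)\lambda+\delta(1-\sigma)\lambda\ \ge\ a+\frac{1-\delta}2+\frac{3\delta}2\ \ge\ a+1,$$

which implies (8). Q.E.D.

For example, take $\alpha=0.05$, $\delta=\sigma=0.9$, and $p'=0.01$. Test (6) requires more than 100,000 trials. Formula (8) gives the same confidence, $0.81$, with 53,153.

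Bounds close to (7) follow from earlier work. Theorem 2.1 of [2], combined with Markov's inequality, gives a failure probability of at most $4a/(np)$. The classical inverse-moment bound $E[1/(K+1)]\le1/((n+1)p)$ [3], combined with $e(k)\le(a+1)/(k+1)$, gives $(a+1)/((n+1)p)$. Wherever it is nontrivial, (7) is at least as sharp as this last bound, and it uses only the mean and variance of $K$.

## 3.0 Discussion

The proof of Theorem 1 simplifies the original in three ways.

1. The sum (5) replaces the lemma on nested probabilities. In [4], the inner probability of that lemma is a constant as written. The argument needs a probability conditional on $K$, which Lemma 1 supplies.
2. Forced trials exhibit a binomial variable with parameter $p'$ inside the simulation. We need neither the inequality $p\ge p'$ nor the monotonicity of binomial tails in $p$. Both are used without proof in [4].
3. Computing $g$ directly removes both approximations and the restriction on $\sigma$, and it never increases the number of trials.

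The simplification has one limit. A user who keeps test (6), with parameters outside the range of Lemma 2, still needs the two handbook statements to know that the test yields an upper bound on $g$. That check is due to Chavez and Cooper, and we have not shortened it. It plays no part when the number of trials comes from (2) or (8).

As in [4], each guarantee holds before simulation begins, and it applies to each posterior probability separately.

## 4.0 Acknowledgments

The guarantee in Theorem 1, and the quantities $N$, $p'$, and $g$, come from Chavez and Cooper [4]. The tools in our proof are standard, and we claim only their arrangement. The Chebyshev estimate is the one that [4] credits to [8]. Conditioning on the number of accepted samples is a familiar step in analyses of rejection sampling; see, for example, [10]. Forced trials are an instance of coupling through common uniform variables [9].

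## 5.0 References

1. M. Abramowitz and I. A. Stegun, eds. *Handbook of Mathematical Functions*. National Bureau of Standards, Washington, DC, 1964.

2. S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32:405–431, 2017. arXiv:1511.06196.

3. M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association*, 67:429–431, 1972.

4. R. M. Chavez and G. F. Cooper. A randomized approximation analysis of logic sampling. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. arXiv:1304.1097.

5. G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405, 1990.

6. P. Dagum and E. Horvitz. A Bayesian analysis of simulation algorithms for inference in belief networks. *Networks*, 23:499–516, 1993.

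7. M. Henrion. Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988, pages 149–163.

8. R. M. Karp and M. Luby. Monte Carlo algorithms for enumeration and reliability problems. In *Proceedings of the Twenty-fourth IEEE Symposium on Foundations of Computer Science*, 1983.

9. T. Lindvall. *Lectures on the Coupling Method*. Wiley, New York, NY, 1992.

10. S. Park, E. Dobriban, I. Lee, and O. Bastani. PAC prediction sets under covariate shift. arXiv:2106.09848, 2021.

11. J. K. Patel and C. B. Read. *Handbook of the Normal Distribution*. Marcel Dekker, New York, NY, 1982.
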